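\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\PX}{\mathsf P_X}
\newcommand{\PY}{\mathsf P_Y}
\newcommand{\QX}{\mathsf Q_X}
\newcommand{\QY}{\mathsf Q_Y}
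\newcommand{\sU}{\mathsf U}
\newcommand{\sS}{\mathsf S}
\newcommand{\sB}{\mathsf B}
\newcommand{\sL}{\mathsf L}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{A Short Proof of Acceleration for Reflected Proximal Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reflected proximal dynamics draws a high-accuracy sample from $\pi\propto\e^{-V}$ on $\R^d$, given a warm start. Yuan, Guo, and Chen proved that its two realizations need $\widetilde O(\sqrt\kappa\,d^{1/4})$ oracle queries for strongly log-concave targets with condition number $\kappa$, and $\widetilde O(\sqrt{\beta/m}\sqrt{1+K/m}\,d^{1/4})$ queries when $\pi$ has Poincar\'e gap $m$ and $-KI\preceq\nabla^2V\preceq\beta I$. We give one short proof of these results. The earlier analyses take the auxiliary variable as the slow coordinate, whereas we take the position. The classical corrector of underdamped Langevin dynamics then applies to the discrete chain, its error is bounded by Bochner's identity, and contraction follows from a telescoping sum. The proof treats both realizations and the proximal bouncy particle sampler together, needs no separate argument for negative curvature, and removes the logarithmic factor from the contraction rate.
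\end{abstract}

\section{Introduction}

Consider the task of sampling from $\pi\propto\e^{-V}$ to total variation error $\eps$ with few evaluations of $V$ and $\nabla V$. The proximal sampler \citep{lee2021,chen2022} attaches an auxiliary point $Y\sim\cN(X,\eta I_d)$ to the position $X$ and runs Gibbs sampling on the pair. For an $\alpha$-strongly convex potential it relaxes in $O(1/(\alpha\eta))$ iterations at small step size $\eta$.

\citet{yuan2026} reduce this to $\widetilde O(1/\sqrt{\alpha\eta})$ with \textbf{reflected proximal dynamics}. Their chain reflects $Y$ through $X$ and then moves $X$ by one of two event-driven oscillations, a \textit{flux-resampled half-turn} or a \textit{persistent quarter-turn}. Their main theorem is that both samplers need $\widetilde O(\sqrt\kappa\,d^{1/4})$ queries from a warm start (their Thms.~1--4), with an extension to targets satisfying a Poincar\'e inequality (their Thm.~6). Concurrently, \citet{pbps} obtained the strongly log-concave bound for a third realization, the proximal bouncy particle sampler (PBPS).

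Both papers split an observable into its conditional mean given $Y$ and a remainder, because refreshment damps exactly that remainder. Reflection does not respect this splitting. \citet{yuan2026} handle the interaction through a spectral analysis of the reflection and a dyadic comparison of noncommuting operators. They then use a modified energy for the half-turn and a resolvent estimate for the quarter-turn, and rework both arguments under negative curvature.

We split with respect to $X$ instead. Reflection fixes every function of $X$, and such functions can be studied through the Langevin operator of $\pi$ itself. This lets us follow the continuous-time argument of \citet{dms2015}, in the sharp form due to \citet{fll2026}. Our \textbf{contributions} are the following.
\begin{itemize}[leftmargin=*,itemsep=0.1em,topsep=0.2em]
\item We prove accelerated contraction for all three realizations, directly under a Poincar\'e inequality, from three short lemmas and a telescoping sum (Thm.~\ref{thm:ideal}). The bound holds for every refresh probability and has no logarithmic loss.
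\item We derive the query bounds of \citet{yuan2026} at full strength (Thm.~\ref{thm:finite}). Conditional invariance, the Gaussian reference, and approximate conditional sampling are all proved here, so only textbook facts are imported.
\end{itemize}
The cold-start bound of \citet[Thm.~5]{yuan2026} is a separate reduction that combines the warm-start theorem with other samplers. We do not revisit it, nor their optional quadratic-baseline refinement. App.~\ref{app:related} compares the proofs and identifies the borrowed ideas.

\section{Preliminaries}

\paragraph{Notations.}
We use $|\cdot|$ for Euclidean and Frobenius norms, $\norm\cdot$ and $\ip\cdot\cdot$ for the stationary $L^2$ structure, and $\norm F_p=(\E|F|^p)^{1/p}$. We put $\gamma_d=\cN(0,I_d)$, $[a]_+=\max\{a,0\}$, and $D_2=\log(1+\chi^2)$, and recall that $\TV\le\frac12\sqrt{\chi^2}$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

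\begin{assumption}[Poincar\'e inequality and bounded curvature]\label{ass}
The gradient $\nabla V$ is Lipschitz, and there are $m>0$ and $0\le K\le\beta$ such that
\[
 \Var_\pi(f)\le\tfrac1m\E_\pi|\nabla f|^2\ \text{ for smooth }f,
 \qquad -KI\preceq\nabla^2V\preceq\beta I\ \text{ almost everywhere}.
\]
We set $\kappa=\beta/m$ and $A=1+K/m$.
\end{assumption}

An $\alpha$-strongly convex, $\beta$-smooth potential satisfies this with $m=\alpha$ and $K=0$. One always has $m\le\beta$: integration by parts gives $\Cov_\pi(X_1,\partial_1V)=1$ and $\E_\pi(\partial_1V)^2=\E_\pi\partial_1^2V\le\beta$, so $1\le\beta\Var_\pi(X_1)\le\beta/m$.

\paragraph{Query conventions.}
As in \citet{yuan2026}, $N_{\rm qry}$ counts every evaluation of $V$ or $\nabla V$, including those made inside subroutines.

\subsection{The Langevin Operator}

Let $\sL u=\nabla V\cdot\nabla u-\operatorname{tr}\nabla^2u$ be the self-adjoint operator on $L^2(\pi)$ with $\ip u{\sL u}=\norm{\nabla u}^2$. We use three standard facts \citep{bgl2014}. First, the Poincar\'e inequality makes $\sL$ invertible on mean-zero functions, and
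\begin{equation}\label{eq:gap}
 m\norm{\nabla u}^2\le\norm{\sL u}^2,\qquad u\in\Dom(\sL).
\end{equation}
Second, $\nabla\sL u=\sL\nabla u+\nabla^2V\nabla u$ gives Bochner's identity
\begin{equation}\label{eq:bochner}
 \norm{\sL u}^2=\norm{\nabla^2u}^2+\ip{\nabla u}{\nabla^2V\nabla u},\qquad u\in C_c^\infty.
\end{equation}
Third, $C_c^\infty$ is a core for $\sL$. A Lipschitz gradient suffices for this. Indeed, $\nabla V$ grows at most linearly, so $\sL[\chi(\cdot/R)]$ is bounded uniformly in $R\ge1$ for a smooth cutoff $\chi$, and one can cut off and then mollify.

\subsection{The Proximal Augmentation}

Let $\widehat\Pi_\eta$ be the law of $(X,Y,P)$, where $X\sim\pi$, $(X-Y)/\sqrt\eta\sim\gamma_d$, and $P\sim\gamma_d$ are independent. Given $Y=y$, the position has density
\[
 q_y\propto\e^{-\Phi_y},\qquad \Phi_y(x)=V(x)+|x-y|^2/(2\eta).
\]
A sampler for $q_y$ is called a restricted Gaussian oracle (RGO). We always take $\beta\eta\le1/2$, so $\Phi_y$ is $1/(2\eta)$-strongly convex. If $x_y^*$ is its minimizer, the Poincar\'e and concentration inequalities for strongly log-concave laws \citep{bgl2014,chewi} give, for $X\sim q_y$ and $p\ge2$,
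\begin{equation}\label{eq:slc}
 \Var f(X)\le2\eta\,\E|\nabla f(X)|^2,\qquad
 \norm{X-x_y^*}_p\lesssim\sqrt{\eta(d+p)}.
\end{equation}

\section{Reflected Proximal Dynamics}

\subsection{The Two Updates}

Alg.~\ref{alg} states one iteration in the common template of \citet[App.~A]{yuan2026}. All draws use fresh randomness, and $\cK$ denotes the transition kernel.

\begin{algorithm}[htbp]
\caption{One ideal iteration from the state $(x,y,p)$}\label{alg}
\begin{algorithmic}[1]
\Require Step size $\eta$, refresh probability $\rho$, reference laws $\zeta_y$, damping $\gamma$, duration $T$
\State $y\gets2x-y$ \Comment{reflect}
\State With probability $\rho$, draw $(x,p)\sim q_y\otimes\gamma_d$ and \Return $(x,y,p)$ \Comment{RGO branch}
\State Draw $\widetilde X\sim\zeta_y$; for a half-turn, also redraw $p\sim\gamma_d$ \Comment{accelerated branch}
\State Start at $(Z_0,P_0)=(x,p)$. Between events, and up to time $T$, follow
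\[
 \dd Z_t=\sqrt\eta P_t\,\dd t,\qquad
 \dd P_t=-\big\{\tfrac{Z_t-y}{\sqrt\eta}+\sqrt\eta\nabla V(\widetilde X)+\gamma P_t\big\}\dd t+\sqrt{2\gamma}\,\dd B_t
\]
\State Events have rate $\lambda_t=\sqrt\eta[P_{t-}\cdot h_t]_+$, where $h_t=\nabla V(Z_t)-\nabla V(\widetilde X)$
\State At an event, set $P_t\gets P_{t-}-(P_{t-}\cdot n_t+R_t)n_t$, where $n_t=h_t/|h_t|$
\State \Return $(Z_T,y,P_T)$
\end{algorithmic}
\end{algorithm}

The \textit{specular} rule takes $R_t=P_{t-}\cdot n_t$, and the \textit{flux} rule draws $R_t$ from the Rayleigh density $r\e^{-r^2/2}1_{r>0}$. We allow either rule, and we label the two updates by a number $\theta$.
\begin{itemize}[leftmargin=*,itemsep=0.1em,topsep=0.2em]
\item \textit{Half-turn} ($\theta=0$): $0\le\gamma\le\sqrt{m\eta}$ and $T=\pi/\sqrt{1-\gamma^2/4}$. The flux-resampled half-turn uses the flux rule with $\gamma^2\le m\beta\eta^2$. PBPS uses the specular rule with $\gamma=0$.
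\item \textit{Quarter-turn} ($\theta=1$): $\gamma=0$ and $T=\pi/2$. The persistent quarter-turn uses the specular rule.
\end{itemize}
A half-turn ignores the incoming momentum, so $(X,Y)$ is itself a Markov chain. Our bounds pass to this chain by taking $P_0\sim\gamma_d$ independently and marginalizing.

\begin{proposition}[Conditional invariance]\label{prop:inv}
Fix $y$ and $\widetilde X$. Started from $q_y\otimes\gamma_d$, the process $(Z_t,P_t)$ does not explode and has this law at all times. Consequently, $\cK$ is well defined on laws $\nu\ll\widehat\Pi_\eta$ and preserves $\widehat\Pi_\eta$.
\end{proposition}

The proof is in App.~\ref{app:inv}. We call the reference laws \textit{admissible} if, for all $y,b\in\R^d$ and independent $X\sim q_y$ and $\widetilde X\sim\zeta_y$,
\begin{equation}\label{eq:adm}
 \E(b\cdot h)^2\le15\big\{\Var_{q_y}(b\cdot\nabla V)+m|b|^2\big\},
 \qquad h=\nabla V(X)-\nabla V(\widetilde X).
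\end{equation}
The exact reference $\zeta_y=q_y$ is admissible, since the left side is then twice the variance.

\subsection{Why Project onto the Position?}

Take $\eta=1$ and $\gamma=0$, and observe the chain just after each reflection. If $\nabla V$ were constant, no event would occur. Solving the oscillator then shows, for both updates, that the vector
\[
 \xi=Y-X+\theta P\qquad\text{evolves by}\qquad \xi^+=\xi-2\nabla V,
\]
while $X$ moves by a multiple of $\xi+\xi^+$. Thus $\xi$ acts as a velocity, and under $\widehat\Pi_\eta$ it is Gaussian and independent of $X$. This is the structure of underdamped Langevin dynamics, whose analysis tests the evolving density against functions of the form $\nabla u(X)\cdot\xi$.

Two facts carry that analysis over to general $V$. One iteration changes $\nabla u(X)\cdot\xi$ by $-2\sL u$, plus an error that is centered given $Y$ and controlled by the right side of \eqref{eq:bochner} (Lem.~\ref{lem:corrector}). Also, a function that is nearly determined by $Y$ both before and after reflection is nearly determined by $X$ (Lem.~\ref{lem:reflection}). Hence the RGO branch does the work of a velocity refreshment.

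\subsection{From the Ideal Kernel to a Finite Algorithm}\label{sec:impl}

The implementable samplers of \citet{yuan2026} have the following components.

\paragraph{Center solver.}
After reflection, gradient descent on $\Phi_y$ runs with a step in $[\eta/(1+\beta\eta),\eta]$. It starts at $x$ for a half-turn and at $y$ for a quarter-turn. It stops at the first \textit{certified} point $\widehat x$, meaning $|\nabla\Phi_y(\widehat x)|\le\sqrt{d/\eta}$. If $J_{\rm ctr}\ge1$ steps do not suffice, the algorithm halts or skips the iteration.

\paragraph{Approximate RGO.}
Each draw from $q_y$ is replaced by a routine that, given any certified point, has total variation error at most $\delta$ and uses $O(1)$ expected queries. Any such routine is allowed. \citet{yuan2026} use that of \citet{ccdr2026}, and Lem.~\ref{lem:gauss} supplies an elementary one.

\paragraph{Reference and clock.}
A half-turn obtains $\widetilde X$ from the approximate RGO. A quarter-turn uses the Gaussian reference $\cN(y-\eta\nabla V(\widehat x),\eta I_d)$, so it calls the RGO only when it refreshes. The event rate is truncated at $\bar\lambda\ge1$ and simulated by Poisson thinning, at one query per candidate time.

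\section{Convergence and Oracle Complexity}

\begin{theorem}[Ideal contraction]\label{thm:ideal}
Let Assump.~\ref{ass} hold, let $\beta\eta\le1/2$ and $0<\rho\le1$, and use either update with admissible references. Put
\[
 \tau=\frac{1+K/m}{\rho}+\frac{\rho}{m\eta}.
\]
There is a universal $C$ such that, for every $\nu\ll\widehat\Pi_\eta$,
\begin{equation}\label{eq:sum}
 \sum_{n\ge0}\chi^2(\nu\cK^n\Vert\widehat\Pi_\eta)\le C\tau\,\chi^2(\nu\Vert\widehat\Pi_\eta).
\end{equation}
Consequently, $\chi^2(\nu\cK^{Jn_{\rm blk}}\Vert\widehat\Pi_\eta)\le\e^{-J}\chi^2(\nu\Vert\widehat\Pi_\eta)$ for all integers $n_{\rm blk}\ge\e C\tau$ and $J\ge0$.
\end{theorem}

The best choice is $\rho=\sqrt{(m+K)\eta}$, which gives $\tau=2\sqrt{A/(m\eta)}$. The proof is in App.~\ref{app:ideal}.

\begin{theorem}[Implementable samplers]\label{thm:finite}
There are universal $c,C>0$ with the following property. Let Assump.~\ref{ass} hold, $D_2(\nu_0\Vert\pi)\le\Delta$, and $0<\eps\le1/2$. Choose
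\[
 \Lambda\ge1+\Delta+\log\tfrac{d\kappa}\eps,\quad
 \eta=\frac c{\beta(\sqrt{d\Lambda}+\Lambda)},\quad
 \rho\in[m\eta,1],\quad
 N=\big\lceil C\tau\big(1+\Delta+\log\tfrac1\eps\big)\big\rceil.
\]
Let $\bar N=N$ for a half-turn and $\bar N=\rho N$ for a quarter-turn. An approximate RGO with $\delta\le\eps/(4\bar N)$ exists. With any such routine, run $N$ implementable iterations from $X_0\sim\nu_0$, $Y_0\mid X_0\sim\cN(X_0,\eta I_d)$, and an independent $P_0\sim\gamma_d$. The output law $\widehat\nu$ and the number $N_{\rm rgo}$ of RGO calls satisfy
\[
 \TV(\widehat\nu,\pi)\le\eps,\qquad
 \E N_{\rm qry}\lesssim N(J_{\rm ctr}+\bar\lambda),\qquad
 \E N_{\rm rgo}\le\bar N.
\]
In particular, $\rho=\sqrt{(m+K)\eta}$ and $J_{\rm ctr}=\bar\lambda=1$ give
\[
 \E N_{\rm qry}\lesssim\sqrt{\tfrac\beta m}\sqrt{1+\tfrac Km}\,
 (\sqrt{d\Lambda}+\Lambda)^{1/2}\big(1+\Delta+\log\tfrac1\eps\big),
\]
and the quarter-turn then has $\E N_{\rm rgo}\lesssim(1+K/m)(1+\Delta+\log\frac1\eps)$.
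\end{theorem}

The proof is in App.~\ref{app:finite}. The last two bounds are those of \citet[Thm.~6]{yuan2026} with $\widetilde O$ replaced by $O$.

Their own tuning is covered as well. They take $\rho\asymp\sqrt{Am\eta\ell}$ with $\ell=\log(\e/(m\eta))$, so $\tau\asymp\sqrt{A\ell/(m\eta)}$. For $K=0$ and exact references, Thm.~\ref{thm:ideal} is then their Thms.~1 and~3. Their clock caps are unspecified constant multiples of $\beta\eta(\sqrt{d\Lambda}+\Lambda)=c$, which we take to be at least one. Since $\ell\lesssim\Lambda$, their flux solver cap $J_{\rm ctr}\asymp\log(\e\kappa\Lambda)$ gives
\[
 \E N_{\rm qry}\lesssim\sqrt\kappa\,(d+\Lambda)^{1/4}\Lambda^{3/4}\big(\Delta+\log\tfrac4\eps\big)\log(\e\kappa\Lambda)
\]
when $K=0$, which is their Thm.~2. The same substitution gives their Thms.~4 and~6. For Thm.~6(ii) they also retune the oscillator. Our proof does not need this change, but App.~\ref{app:retune} shows that it covers it.

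\section{Conclusion}

Viewed from the position variable, reflected proximal dynamics is a kinetic chain with velocity $Y-X+\theta\sqrt\eta P$, and the usual corrector proves its acceleration. The accelerated branch enters the contraction proof only through its invariance and its action on linear functions. Any other conditional update with these two properties contracts at the same rate.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. It has not been refereed or formally verified.

\appendix

\section{Related Work and Detailed Comparison}\label{app:related}

\paragraph{Hypocoercivity.}
Our corrector is that of \citet{dms2015}, built from the unshifted inverse of $\sL$ as in \citet{fll2026}, who also close their estimate with Bochner's identity. The time $\tau$ has the same form as the relaxation time that they and \citet{clw2023} obtain for underdamped Langevin dynamics. Deducing exponential decay from square summability goes back to \citet{datko}. \citet{dubail} develops a general discrete-time theory through a space--time divergence lemma, which we do not need.

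\paragraph{Event-driven updates and conditional sampling.}
The flux balance behind Prop.~\ref{prop:inv} is standard \citep{vanetti,boomerang,michel}. We combine it with the classical minimal-solution argument for jump processes, in place of path reversal. The rejection sampler in Lem.~\ref{lem:gauss} is a version of that of \citet{fyc2023}.

\paragraph{Detailed comparison with the earlier proofs.}
The algorithms are due to \citet{yuan2026} and \citet{pbps}, and we reuse three of their ideas, with proofs. These are the oscillator computation in Lem.~\ref{lem:linear} (cf.\ \citealp[Apps.~B.2 and C.2]{yuan2026}; \citealp[App.~C.2]{pbps}), the score identity inside Lem.~\ref{lem:reflection} \citep[App.~B.3]{yuan2026}, and the coupling up to a first disagreement. \citet[Apps.~B--C]{pbps} also adapt the method of \citet{fll2026}, for the half-turn under strong log-concavity, but with functions of $Y$ as the slow subspace.

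The new steps are the passage from $Y$ to $X$ in Lem.~\ref{lem:reflection} and the corrector identity in Lem.~\ref{lem:corrector}. Together they replace the operator theory of both papers. Tab.~\ref{tab} lists the differences from \citet{yuan2026}.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabularx}{\textwidth}{@{}lYY@{}}
\toprule
& \citet{yuan2026} & This paper\\
\midrule
Slow coordinate & $Y$ & $X$\\
Symmetry of the update & reversal of momentum and time & not used\\
Local to global estimate & spectral subspaces, covariance deficit, dyadic operator comparison & Bochner's identity\\
Half-turn & modified energy & telescoping sum\\
Quarter-turn & unit-circle resolvent bound & the same sum\\
Negative curvature & signed covariance estimates & $t^2\le t+2K$ on $[-K,1]$\\
Block length for $K=0$ & $\sqrt{\log(\e/(m\eta))/(m\eta)}$ & $1/\sqrt{m\eta}$\\
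\bottomrule
\end{tabularx}
\end{table}

\section{Proofs for the Ideal Chain}\label{app:ideal}

This appendix proves Prop.~\ref{prop:inv} and Thm.~\ref{thm:ideal}. After invariance, the argument has three steps:
\begin{enumerate}[leftmargin=*,itemsep=0.1em,topsep=0.2em]
\item bound the variation at fixed $X$ by the variation that refreshment damps;
\item compute the effect of one iteration on the corrector;
\item sum along the chain to bound the variation in $X$.
\end{enumerate}
Replacing $V(x)$ by $V(\sqrt\eta x)$ turns $(\eta,m,K,\beta)$ into $(1,m\eta,K\eta,\beta\eta)$ and preserves \eqref{eq:adm}. \textbf{From now on $\eta=1$}, so $m,K\le\beta\le1/2$ and $T\le4$. We write $W=X-Y$. Under $\widehat\Pi_1$, the vectors $X,W,P$ are independent, and $W,P$ are standard Gaussian.

\subsection{Validity of the Conditional Move}\label{app:inv}

\begin{proof}[Proof of Prop.~\ref{prop:inv}]
Put $x_{\rm ctr}=y-\nabla V(\widetilde X)$. The motion without events preserves $\mu_{\rm ref}=\cN(x_{\rm ctr},I_d)\otimes\gamma_d$. The desired law is $\mu=q_y\otimes\gamma_d=\e^{-r(x)}\mu_{\rm ref}$, where $\nabla r(x)=h(x)=\nabla V(x)-\nabla V(\widetilde X)$. Let $\lambda^\pm=[\pm p\cdot h(x)]_+$, and let $\mathsf J$ be the kernel of one event.

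At fixed $x$, the measures $\lambda^+\mu$ and $\lambda^-\mu$ have equal mass. Under $\lambda^\pm\mu$, the component $\pm p\cdot h/|h|$ is Rayleigh and independent of the orthogonal component, which is standard Gaussian. Both event rules therefore satisfy $(\lambda^+\mu)\mathsf J=\lambda^-\mu$.

Let $z_s=(Z_s,P_s)$ be the motion without events, and let $\mathsf D_tF(z)=\E_z[\e^{-\int_0^t\lambda^+(z_s)\dd s}F(z_t)]$ be the transition kernel restricted to paths with no event. Since $\frac{\dd}{\dd s}r(Z_s)=(\lambda^+-\lambda^-)(z_s)$,
\[
 H_s=\exp\Big\{-r(Z_s)-\int_s^t\lambda^+(z_{s'})\,\dd s'\Big\}
 \qquad\text{satisfies}\qquad
 H_t=H_0+\int_0^t\lambda^-(z_s)H_s\,\dd s.
\]
Multiply by $F(z_t)\ge0$ and take expectations with $z_0\sim\mu_{\rm ref}$. The Markov property and the flux balance give
\begin{equation}\label{eq:renewal}
 \mu=\mu\mathsf D_t+\int_0^t(\lambda^+\mu)\mathsf J\mathsf D_{t-s}\,\dd s.
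\end{equation}

Now start the full process from $\mu$. Let $N_t$ count its events up to time $t$, and let $\mu_t^k$ be its law at time $t$ restricted to $\{N_t<k\}$. Then $\mu_t^0=0$, and splitting at the last event gives
\[
 \mu_t^{k+1}=\mu\mathsf D_t+\int_0^t(\lambda^+\mu_s^k)\mathsf J\mathsf D_{t-s}\,\dd s.
\]
By \eqref{eq:renewal} and induction, $\mu_t^k\le\mu$. Hence $\E\min\{N_t,k\}=\int_0^t\mu_s^k(\lambda^+)\,\dd s\le t\mu(\lambda^+)<\infty$ for all $k$, which excludes explosion. The law at time $t$ is thus a probability measure bounded by $\mu$, so it equals $\mu$.

Averaging over the independent reference shows that the accelerated branch preserves $q_y\otimes\gamma_d$. So does the RGO branch, and reflection only replaces $W$ by $-W$. Therefore $\cK$ preserves $\widehat\Pi_1$.
\end{proof}

We use the following operators on $L^2(\widehat\Pi_1)$.
\begin{center}
\begin{tabular}{@{}ll@{}}
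\toprule
symbol & meaning\\
\midrule
$\PX,\ \PY$ & conditional expectations given $X$ and given $Y$\\
$\QX,\ \QY$ & their complements $I-\PX$ and $I-\PY$\\
$\sU$ & reflection, $\sU f(x,y,p)=f(x,2x-y,p)$\\
$\sS$ & accelerated branch, acting on observables\\
$\sB=\rho\PY+(1-\rho)\sS$ & mixture of the two branches\\
\bottomrule
\end{tabular}
\end{center}
The operator $\sU$ is a self-adjoint isometry with $\sU\PX=\PX\sU=\PX$. By Prop.~\ref{prop:inv}, $\sS$ is a contraction with $\sS\PY=\PY\sS=\PY$, so
\begin{equation}\label{eq:B}
 \sB=\PY+(1-\rho)\QY\sS\QY.
\end{equation}
For $F=F(x,y)$, \eqref{eq:slc} and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:cond}
 \norm{\QY F}^2\le2\norm{\nabla_xF}^2,\qquad \norm{\QX F}^2\le\norm{\nabla_yF}^2.
\end{equation}

\subsection{Step 1: What Refreshment Controls}

\begin{lemma}[From $Y$ to $X$]\label{lem:reflection}
Every $f\in L^2(\widehat\Pi_1)$ satisfies $\norm{\QX f}\lesssim\norm{\QY f}+\norm{\QY\sU f}$.
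\end{lemma}

\begin{proof}
Replacing $f$ by $\PY f$ changes each norm by at most $\norm{\QY f}$. We may therefore assume $f=f(y)$ and, by density, that $f$ is bounded. Put $Y'=2X-Y$ and $g=\PY\sU f$, so that $g(y)=\E[f(Y')\mid Y=y]$. The conditional density of $Y'$ is proportional to $\exp\{-V(\frac{y+y'}2)-|y-y'|^2/8\}$. It has Gaussian tails, so we may differentiate in $y$ to obtain
\[
 \nabla g(y)=\tfrac12\Cov\big(f(Y'),\,X-\nabla V(X)\bigm|Y=y\big).
\]
The map $x\mapsto x-\nabla V(x)$ is $\frac32$-Lipschitz. By \eqref{eq:slc}, its conditional variance in any unit direction is at most $9/2$. Cauchy--Schwarz gives $|\nabla g(y)|^2\lesssim\Var(f(Y')\mid Y=y)$, and so $\norm{\nabla g}\lesssim\norm{\QY\sU f}$. Finally, $\sU f=g+\QY\sU f$ and \eqref{eq:cond} yield
\[
 \norm{\QX f}=\norm{\QX\sU f}\le\norm{\nabla g}+\norm{\QY\sU f}\lesssim\norm{\QY\sU f}.\qedhere
\]
\end{proof}

\subsection{Step 2: What One Iteration Does to the Corrector}

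We begin with linear functions. This is the only computation in which the two updates differ.

\begin{lemma}[Linear observables]\label{lem:linear}
Fix $y,b\in\R^d$ and let $\ell^\pm=b\cdot(\pm W+\theta P)$. With $h$ as in \eqref{eq:adm},
\[
 \Var_{q_y\otimes\gamma_d}(\sS\ell^+-\ell^-)\lesssim\E(b\cdot h)^2+m|b|^2.
\]
\end{lemma}

\begin{proof}
Condition on $\widetilde X$, start the motion from $q_y\otimes\gamma_d$, and put $G_t=P_{t-}\cdot n_t$. Events occur at rate $|h_t|[G_t]_+$ and change $b\cdot P$ by $-(G_t+R_t)\,b\cdot n_t$. They therefore contribute the drift
\[
 k_t=-(b\cdot h_t)[G_t]_+(G_t+\bar R_t),
\]
where $\bar R_t=G_t$ for the specular rule, $\bar R_t=\sqrt{\pi/2}$ for the flux rule, and $k_t=0$ if $h_t=0$. By Prop.~\ref{prop:inv}, $Z_t\sim q_y$ and $G_t$ is standard normal given $Z_t$. Hence $\E[k_t^2\mid\widetilde X]\lesssim\E[(b\cdot h)^2\mid\widetilde X]<\infty$. The absolute jump sizes have compensator $|k_t|\,\dd t$, so the compensated jumps form a martingale. Thus
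\[
 \psi_t=\binom{b\cdot(Z_t-x_{\rm ctr})}{b\cdot P_t}
 \quad\text{obeys}\quad
 \dd\psi_t=\Big\{M\psi_t+\binom0{k_t}\Big\}\dd t+\dd(\text{martingale}),
 \qquad M=\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}.
\]
Write $\E_0$ for the expectation given $(\widetilde X,Z_0,P_0)$. Variation of constants gives
\[
 \E_0\psi_T=\e^{TM}\psi_0+\int_0^T\e^{(T-t)M}\binom0{\E_0k_t}\dd t.
\]
Since $M+M^{\mathrm T}\preceq0$, each $\e^{tM}$ is a contraction, and the integral has second moment $\lesssim\E(b\cdot h)^2$.

A half-turn has $\e^{TM}=-\e^{-\gamma T/2}I$, and a quarter-turn has $\e^{TM}=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. In both cases
\[
 (1,\theta)\,\e^{TM}=\e^{-\gamma T/2}(-1,\theta).
\]
Apply the row vector $(1,\theta)$, and average over $\widetilde X$ and, for a half-turn, over the fresh momentum. By Jensen's inequality, $\sS\ell^+$ equals $\e^{-\gamma T/2}\ell^-$ plus a constant plus an error of second moment $\lesssim\E(b\cdot h)^2$. It remains to note that $(1-\e^{-\gamma T/2})^2\Var(\ell^-)\lesssim\gamma^2|b|^2\le m|b|^2$.
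\end{proof}

For $u\in\Dom(\sL)$, define the \textit{corrector}
\begin{equation}\label{eq:v}
 v_u=\nabla u(X)\cdot(-W+\theta P),
 \qquad\text{so that}\qquad \PX v_u=0,\quad\norm{v_u}\lesssim\norm{\nabla u}.
\end{equation}

\begin{lemma}[Corrector identity]\label{lem:corrector}
For admissible references and every $u\in\Dom(\sL)$,
\[
 v_u-\sB\sU v_u=2\sL u+e_u,\qquad\text{where}\qquad
 \PY e_u=0,\quad\norm{e_u}^2\lesssim\Big(A+\frac{\rho^2}m\Big)\norm{\sL u}^2.
\]
\end{lemma}

\begin{proof}
The identity defines $e_u$, which is continuous in the graph norm of $u$. So we may take $u\in C_c^\infty$. Put $v^\pm=\nabla u\cdot(\pm W+\theta P)$, so that $v^-=v_u$ and $v^+=\sU v_u$.

\emph{Conditional mean.}
Expanding $\int\operatorname{div}(q_y\nabla u)\,\dd x=0$ gives $\PY(\nabla u\cdot W)=-\PY\sL u$. Hence $\PY v^\pm=\mp\PY\sL u$. Since $\PY\sB=\PY$, we get $\PY e_u=0$, and therefore
\[
 e_u=\QY(v^--\sS v^+)+\rho\,\QY\sS v^+-2\QY\sL u.
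\]
By \eqref{eq:gap} and \eqref{eq:v}, the last two terms have squared norms $\lesssim(\rho^2/m)\norm{\sL u}^2$ and $\lesssim\norm{\sL u}^2$. It remains to bound the first.

\emph{Freezing the gradient.}
Let $b(Y)=\PY\nabla u$ and $\ell^\pm=b(Y)\cdot(\pm W+\theta P)$. By \eqref{eq:cond},
\[
 \norm{(\nabla u-b)\cdot P}=\norm{\nabla u-b}\lesssim\norm{\nabla^2u}.
\]
The $x$-gradient of $(\nabla u-b)\cdot W$ is $\nabla^2u\,W+\nabla u-b$. Moreover $\norm{\nabla^2u\,W}=\norm{\nabla^2u}$, because $W$ is standard Gaussian and independent of $X$. A second use of \eqref{eq:cond} gives
\[
 \norm{\QY(v^\pm-\ell^\pm)}\lesssim\norm{\nabla^2u}.
\]
For the frozen part, apply Lem.~\ref{lem:linear}, \eqref{eq:adm}, and \eqref{eq:slc} at each $y$, and average:
\[
 \norm{\QY(\sS\ell^+-\ell^-)}^2\lesssim\norm{\nabla^2V\,b}^2+m\norm b^2
 \lesssim\norm{\nabla^2V\nabla u}^2+\norm{\nabla^2u}^2+m\norm{\nabla u}^2.
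\]
Since $\sS$ is a contraction commuting with $\QY$, the same bound holds for $\norm{\QY(\sS v^+-v^-)}^2$.

\emph{Bochner's identity.}
Every eigenvalue $t$ of $\nabla^2V$ lies in $[-K,1]$, and $K\le1$, so $t^2\le|t|\le t+2K$. By \eqref{eq:bochner} and \eqref{eq:gap},
\[
 \norm{\nabla^2V\nabla u}^2+\norm{\nabla^2u}^2+m\norm{\nabla u}^2
 \le\norm{\sL u}^2+(2K+m)\norm{\nabla u}^2\le2A\norm{\sL u}^2.\qedhere
\]
\end{proof}

\subsection{Step 3: A Telescoping Sum}

\begin{proof}[Proof of Thm.~\ref{thm:ideal}]
Assume the initial divergence is finite. Let $1+f_n$ be the density, relative to $\widehat\Pi_1$, of the state after $n$ iterations and one more reflection. Then $f_n$ has mean zero,
\[
 \norm{f_n}^2=\chi^2(\nu\cK^n\Vert\widehat\Pi_1),\qquad\text{and}\qquad \sU f_{n+1}=\sB^*f_n.
\]

\emph{Variation at fixed $X$.}
By \eqref{eq:B}, we have $\norm{f_{n+1}}^2\le\norm{f_n}^2-\rho\norm{\QY f_n}^2$ and $\norm{\QY\sU f_{n+1}}\le\norm{\QY f_n}$. Sum the first inequality. Then use the second in Lem.~\ref{lem:reflection}, applied to $f_1,f_2,\dots$, and bound $\norm{\QX f_0}$ by $\norm{f_0}$. This gives
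\begin{equation}\label{eq:fast}
 \sum_{n\ge0}\norm{\QY f_n}^2\le\frac{\norm{f_0}^2}\rho,\qquad
 \sum_{n\ge0}\norm{\QX f_n}^2\lesssim\frac{\norm{f_0}^2}\rho.
\end{equation}

\emph{Variation in $X$.}
Let $u_n$ solve $\sL u_n=\PX f_n$, and put $c_n=\ip{f_n}{v_{u_n}}$. By \eqref{eq:gap} and \eqref{eq:v}, $|c_n|\lesssim m^{-1/2}\norm{f_0}^2$. The increment $w_n=u_{n+1}-u_n$ is a function of $X$, so $\sU w_n=w_n$. Since $\sB-I=\QY(\sB-I)\QY$,
\[
 \norm{\nabla w_n}^2=\ip{w_n}{f_{n+1}-f_n}=\ip{(\sB-I)w_n}{f_n}\le2\norm{\QY w_n}\norm{\QY f_n}.
\]
With \eqref{eq:cond}, this gives $\norm{v_{w_n}}\lesssim\norm{\nabla w_n}\lesssim\norm{\QY f_n}$. Now Lem.~\ref{lem:corrector} and $\PX v_{w_n}=0$ yield
\begin{align*}
 c_n-c_{n+1}&=\ip{f_n}{v_{u_n}-\sB\sU v_{u_n}}-\ip{f_{n+1}}{v_{w_n}}\\
 &=2\norm{\PX f_n}^2+\ip{\QY f_n}{e_{u_n}}-\ip{\QX f_{n+1}}{v_{w_n}}.
\end{align*}
Here $\norm{e_{u_n}}^2\lesssim\rho\tau\norm{\PX f_n}^2$, because $\rho\tau=A+\rho^2/m$. Young's inequality and $\rho\tau\ge1$ give, for a universal $C'$,
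\[
 \norm{\PX f_n}^2\le c_n-c_{n+1}+C'\rho\tau\norm{\QY f_n}^2+\norm{\QX f_{n+1}}^2.
\]
Sum over $n$ and use \eqref{eq:fast} to obtain
\[
 \sum_{n\ge0}\norm{f_n}^2\lesssim\big(m^{-1/2}+\tau+\rho^{-1}\big)\norm{f_0}^2\lesssim\tau\norm{f_0}^2,
\]
since $\tau\ge1/\rho+\rho/m\ge2m^{-1/2}$. This is \eqref{eq:sum}. The norms $\norm{f_n}$ are nonincreasing, so $n\norm{f_n}^2\le C\tau\norm{f_0}^2$. A block of $n_{\rm blk}\ge\e C\tau$ iterations therefore reduces the divergence by a factor $\e$, and we repeat this $J$ times.
\end{proof}

\section{Proofs for the Implementable Samplers}\label{app:finite}

This appendix proves Thm.~\ref{thm:finite}. We keep $\eta=1$. All errors are controlled by one moment order $p\ge4$ satisfying
\begin{equation}\label{eq:gate}
 \beta(\sqrt{dp}+p)\le c_1,\qquad \e^{-p/2}\le m,
\end{equation}
where $c_1\le1/4$ is a sufficiently small universal constant.

\subsection{The Gaussian Reference and an Approximate RGO}

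We use the Maurey--Pisier inequality \citep[Thm.~2.2]{pisier}, with its constant $\pi^2/8$ rounded up. For $G\sim\gamma_d$, a locally Lipschitz function $F$ with $\E F(G)=0$, and $t\in\R$, it states that
\begin{equation}\label{eq:mp}
 \E\,\e^{tF(G)}\le\E\exp\big\{\tfrac54t^2|\nabla F(G)|^2\big\}.
\end{equation}

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
Assume \eqref{eq:gate}. Let $\widehat x$ be certified for $y$, let $\zeta=\cN(y-\nabla V(\widehat x),I_d)$, and let $r(x)=V(x)-\nabla V(\widehat x)\cdot x+\mathrm{const}$ have mean zero under $\zeta$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0.1em]
\item If $X\sim q_y$ and $\widetilde X$ has law $q_y$ or $\zeta$, then $\norm h_p\lesssim\beta\sqrt{d+p}$.
\item The reference $\zeta$ satisfies \eqref{eq:adm}.
\item Draw independent $X',X''\sim\zeta$, put $D=r(X'')-r(X')-2$, accept $X'$ with probability $\min\{1,\e^D\}$, and repeat until acceptance. This uses $O(1)$ expected queries, and the output is within $\e^{2-p}$ of $q_y$ in total variation.
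\end{enumerate}
\end{lemma}

\begin{proof}
The mean of $\zeta$ is $\widehat x-\nabla\Phi_y(\widehat x)$, which lies within $\sqrt d$ of $\widehat x$. Strong convexity gives $|\widehat x-x_y^*|\le2\sqrt d$. Thus (i) follows from $|h|\le\beta|X-\widetilde X|$, \eqref{eq:slc}, and $\norm G_p\lesssim\sqrt{d+p}$.

At the point $y-\nabla V(\widehat x)+G$, we have $|\nabla r|^2\le2\beta^2(d+|G|^2)$. Let $|t|\le p$ and $s=\frac52t^2\beta^2$, so that $s\le1/4$ by \eqref{eq:gate}. Then \eqref{eq:mp} and $\beta^2dp\le1/16$ give
\begin{equation}\label{eq:mgf}
 \E_\zeta\e^{tr}\le\e^{sd}(1-2s)^{-d/2}\le\e^{3sd}\le\e^{|t|/2}.
\end{equation}

For (ii), note that $q_y\propto\e^{-r}\zeta$, so $\dd\zeta/\dd q_y=\e^r\,\E_\zeta\e^{-r}\le\e^{r+1/2}$. Hence $\zeta\le\e^2q_y$ on $\{r\le3/2\}$, while $\zeta(r>3/2)\le\e^{-p}$ by \eqref{eq:mgf} with $t=p$. Splitting according to $r(\widetilde X)$ and using Cauchy--Schwarz,
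\[
 \E(b\cdot h)^2\le2\e^2\Var_{q_y}(b\cdot\nabla V)+\e^{-p/2}\norm h_4^2\,|b|^2.
\]
Here $2\e^2\le15$ and $\e^{-p/2}\le m$, and $\norm h_4\le1$ by (i) when $c_1$ is small.

For (iii), the measure $\E[\e^D1_{X'\in\cdot}]$ equals $wq_y$, where $w=\E\,\e^D\ge\e^{-2}$ by Jensen's inequality. Truncating the weight at one removes mass $\E[\e^D-1]_+\le\E\,\e^{pD}\le\e^{-p}$, by \eqref{eq:mgf}. A trial therefore succeeds with probability at least $\e^{-2}-\e^{-4}$, and the accepted law is within $\e^{-p}/w\le\e^{2-p}$ of $q_y$.
\end{proof}

\subsection{Error Allocation and Query Count}

\begin{proof}[Proof of Thm.~\ref{thm:finite}]
\emph{Parameters.}
After rescaling, $\beta(\sqrt{d\Lambda}+\Lambda)=c$ and $m=\beta/\kappa$. Put $p=\Lambda/\sqrt c$, so that $\beta(\sqrt{dp}+p)\le\sqrt c$. Since $\tau\le3\kappa/m$, both $\log(1/m)$ and $\log N$ are $\lesssim\Lambda+\log(1/c)$. For a small universal $c$, we therefore have \eqref{eq:gate} and
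\begin{equation}\label{eq:p}
 p\ge\Delta+\log(80N/\eps^2).
\end{equation}
In particular, $\e^{2-p}\le\eps/(4N)$, so Lem.~\ref{lem:gauss}(iii) provides the required approximate RGO.

\emph{The comparison chain.}
A gradient step $x'=x-s\nabla\Phi_y(x)$ with $s\in[1/(1+\beta),1]$ satisfies
\begin{equation}\label{eq:gd}
 |\nabla\Phi_y(x')|=\big|(1-s)\nabla\Phi_y(x)+\nabla V(x')-\nabla V(x)\big|\le2\beta\,|\nabla\Phi_y(x)|.
\end{equation}
So the uncapped solver terminates. Consider the chain with an exact RGO and no caps. For a half-turn, its reference law is $q_y$. For a quarter-turn, the Gaussian reference depends only on $y$ and is admissible by Lem.~\ref{lem:gauss}(ii). The initial density relative to $\widehat\Pi_1$ is $\frac{\dd\nu_0}{\dd\pi}(x)$, whose squared norm is at most $\e^\Delta$. For $C$ large, $N$ iterations contain at least $\Delta+2\log(1/\eps)$ of the blocks in Thm.~\ref{thm:ideal}. This chain therefore ends within $\eps/2$ of stationarity.

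\emph{The two caps.}
First run the comparison chain from $\widehat\Pi_1$. By \eqref{eq:slc} and $W\sim\gamma_d$, both starting points of the solver, $X$ and $Y$, are within $O(\sqrt{d+p})$ of $x_Y^*$ in $L^p$. By \eqref{eq:gd}, the gradient after one step has $L^p$ norm $\lesssim\beta\sqrt{d+p}$, which is at most $1/\e$ for small $c_1$. By Markov's inequality, one step fails to certify with probability at most $\e^{-p}$.

By Prop.~\ref{prop:inv}, $P_t$ is standard Gaussian and independent of $h_t$ at each time. Lem.~\ref{lem:gauss}(i) then gives $\norm{\lambda_t}_p\lesssim\beta\sqrt{p(d+p)}$, which is again at most $1/\e$. Drive the full and truncated clocks by the same Poisson random measure. They disagree with probability at most
\[
 \int_0^T\E[\lambda_t-\bar\lambda]_+\,\dd t\le\int_0^T\E\lambda_t^p\,\dd t\le4\e^{-p}.
\]
Thus the stationary chain meets a cap within $N$ iterations with probability at most $5N\e^{-p}$. Starting from $\nu_0$ multiplies the law of the whole run by the initial density. By Cauchy--Schwarz and \eqref{eq:p}, the probability becomes at most $(5N\e^{\Delta-p})^{1/2}\le\eps/4$.

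\emph{Approximate draws and cost.}
A half-turn calls the RGO at most once per iteration, and a quarter-turn calls it only on refresh iterations. Hence $\E N_{\rm rgo}\le\bar N$. Couple each approximate draw maximally with an exact one. Some pair differs with probability at most $\bar N\delta\le\eps/4$. Outside these two exceptional events, the algorithm coincides with the comparison chain, so $\TV(\widehat\nu,\pi)\le\eps/2+\eps/4+\eps/4$.

An iteration spends at most $J_{\rm ctr}+1$ queries in the solver and one at the reference. In expectation, it spends $O(1)$ in the RGO and at most $T\bar\lambda$ at candidate event times. This gives $\E N_{\rm qry}\lesssim N(J_{\rm ctr}+\bar\lambda)$. In the original units, $\rho=\sqrt{(m+K)\eta}$ gives $\tau=2\sqrt{A/(m\eta)}$ and $\rho\tau=2A$, which proves the last two bounds of the theorem.
\end{proof}

\subsection{The Retuned Quarter-Turn}\label{app:retune}

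To make the residual potential convex, \citet[App.~E]{yuan2026} choose $0\le\sigma\le K+m$ and write
\[
 \Phi_y(x)=V_y(x)+\tfrac{1-\sigma}2|x-y|^2,\qquad V_y(x)=V(x)+\tfrac\sigma2|x-y|^2.
\]
At fixed $y$, they run the quarter-turn with potential $V_y$ and step size $1/(1-\sigma)$. The conditional law is still $q_y$, and $V_y$ is $3\beta$-smooth because $\sigma\le2\beta$.

The proofs of Prop.~\ref{prop:inv} and Lems.~\ref{lem:linear} and~\ref{lem:gauss} work at fixed $y$ and use only the smoothness of the potential. After rescaling by $\sqrt{1-\sigma}$ and reducing $c$, they apply to this update with $\theta=(1-\sigma)^{-1/2}$ and with $\nabla V_y$ in \eqref{eq:adm}. Since
\[
 \Var_{q_y}(b\cdot\nabla V_y)\lesssim\Var_{q_y}(b\cdot\nabla V)+\sigma^2|b|^2,
\]
the proof of Lem.~\ref{lem:corrector} gains the single term $\sigma^2\norm{\nabla u}^2\le A\norm{\sL u}^2$. The remaining steps are unchanged, so Thm.~\ref{thm:finite} holds for this variant too.

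\end{document}
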